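# ADMISSIBILITY OF SIMULTANEOUS CONFIDENCE BOUNDS, AND A STEIN EFFECT IN SIMPLE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

Two-sided simultaneous confidence bounds $x'\hat\beta\pm S\phi(x)$, $x\in X$, in the normal linear model with unknown variance are compared with all other procedures, randomized or not. For confidence levels of at least 0.72, and sets $X$ spanning $r\ge2$ dimensions, we determine exactly which bounds are admissible. None is admissible if $r\ge3$. If $r=2$ and expected widths are compared point by point, the admissible bounds are the taut ones. If $r=2$ and widths are averaged with respect to a measure $\mu$, admissibility requires the confidence region to be a disc or an equilateral polygon circumscribed about a circle, with a matching $\mu$. In particular, for simple linear regression over a finite interval with a nonatomic $\mu$, even the bound of optimal average width is inadmissible. Another procedure has the same average width for every sample and larger coverage probability at every parameter value. At levels of at least 0.72 this cannot happen when the variance is known.

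*AMS subject classifications.* 62J15, 62C15, 52A40.

*Key words and phrases.* Simultaneous confidence bounds, average width, admissibility, Stein effect, unknown variance.

## 1. Introduction.

Naiman (1984), extending work of Hoel (1951) and Bohrer (1973), showed that many simultaneous confidence bounds minimize average width with respect to a suitable measure $\mu$. The competitors in that theory are all centered at the least squares estimator and have a shape fixed in advance. We ask which bounds remain unimprovable when these restrictions are removed.

Consider a normal linear model of full rank, parameterized so that $\hat\beta\sim N_k(\beta,\sigma^2I)$. Let $S^2$ be the usual estimator of $\sigma^2$, with $\nu\ge1$ degrees of freedom. Let $X\subset R^k$ be a Borel set whose span has dimension $r$. A measurable function $\phi:X\to[0,\infty)$ defines the *bound*

$$[\,x'\hat\beta-S\phi(x),\ x'\hat\beta+S\phi(x)\,],\qquad x\in X. \tag{1.1}$$

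Its simultaneous coverage probability $p(\phi)=1-\alpha$ is assumed positive. Throughout, $\mu$ is a $\sigma$-finite measure on $X$ with $0<\int\|x\|\,d\mu<\infty$. A bound is *$\mu$-optimal* if it minimizes $\int\phi\,d\mu$ among bounds with the same coverage probability.

A *procedure* is any family of compact intervals $[L(x),U(x)]$, $x\in X$, depending on the data and possibly on auxiliary randomization. We assume that $L$ and $U$ are jointly measurable and that the set of parameters covered is a random closed set. A procedure *dominates* $\phi$ if, for all $(\beta,\sigma)$,

$$P\{L(x)\le x'\beta\le U(x),\ \text{all }x\in X\}\ge p(\phi), \tag{1.2}$$

$$E\{U(x)-L(x)\}\le 2\phi(x)\,ES\quad\text{for all }x\in X, \tag{1.3}$$

with strict inequality somewhere. It *$\mu$-dominates* $\phi$ if the same holds with (1.3) replaced by

$$E\int_X(U-L)\,d\mu\le 2\,ES\int_X\phi\,d\mu. \tag{1.4}$$

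A bound is *admissible* (resp. *$\mu$-admissible*) if no procedure dominates (resp. $\mu$-dominates) it.

For bounds of fixed shape, Piegorsch (1985) related admissibility to the tautness of Wynn and Bloomfield (1971); see also Freyberger and Rai (2018). Comparisons with arbitrary procedures have mostly concerned confidence spheres and their volume. With known variance, the usual sphere is admissible in dimensions one and two (Joshi, 1969) and inadmissible in higher dimensions (Brown, 1966; Joshi, 1967; Hwang and Casella, 1982). Casella and Hwang (2012) survey this work and the difficulties caused by an unknown variance.

The result closest to ours is that of Leeb and Kabaila (2017). They proved that the usual sphere remains admissible, for volume, in dimensions one and two when $\sigma$ is unknown. Their theorem covers Student's interval, so we assume $r\ge2$.

Our main result, Theorem 4.2, gives the following classification when $1-\alpha\ge0.72$.

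(i) If $r\ge3$, no bound is admissible or $\mu$-admissible.

(ii) If $r=2$, a bound is admissible if and only if it is taut.

(iii) If $r=2$, a taut bound is $\mu$-admissible if and only if its confidence region is a disc or an equilateral polygon circumscribed about a circle, and $\|x\|\mu(dx)$ is spread evenly over the normal directions of the region.

Statement (iii) departs from the familiar division between two and three dimensions. For a straight line, the Working–Hotelling bound over the whole line is $\mu$-admissible for exactly one weight. The Scheffé-type bound over a finite interval is not $\mu$-admissible for any weight, including the one for which Naiman proved it optimal. Theorem 4.3 shows that the unknown variance is responsible: with known variance, $r=2$ and $1-\alpha\ge0.72$, every $\mu$-optimal bound is $\mu$-admissible.

The improvement rests on the following idea. The best shape for a bound usually depends on the unobservable ratio $S/\sigma$. When $\|\beta\|/\sigma$ is large, the statistic $S/\|\hat\beta\|$ is nearly proportional to this ratio, and coverage can be gained by letting the shape depend on it. A small shrinkage of the center compensates for any loss at moderate $\|\beta\|/\sigma$. This use of $\|\hat\beta\|$ recalls Stein's (1964) estimator of the variance. The perturbation method goes back to Stein (1956) and Brown (1966, 1979).

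Section 2 contains geometric preliminaries. The improved procedures are constructed in Section 3, and admissibility is proved in Section 4. Section 5 treats some standard bounds. We do not consider one-sided bounds, and we make no claim about the numerical size of the improvements.

## 2. The region determined by a bound.

Identify the span of $X$ with $R^r$, and let $\theta$ and $Y$ be the projections of $\beta$ and $\hat\beta$ on it. Put $V=S/\sigma$ and $B=(\theta-Y)/S$. Given $V=v$, the density of $B$ is

$$g_v(b)=(2\pi)^{-r/2}v^r\exp(-v^2\|b\|^2/2).$$

The bound covers if and only if $B$ lies in

$$K=\{b\in R^r:|x'b|\le\phi(x),\ \text{all }x\in X\}.$$

This is a compact convex set with nonempty interior, symmetric about $0$. If $\gamma$ denotes standard normal measure, then $p(\phi)=E\gamma(VK)$.

Let $h(x)=\max_{b\in K}x'b$. Then $h\le\phi$ on $X$, and the bound $h$ has the same region $K$. The bound $\phi$ is *taut* if $\phi=h$ on $X$. Thus admissibility requires tautness, and $\mu$-admissibility requires $\phi=h$ a.e. $[\mu]$.

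The confidence level enters our results through the elasticity

$$e(\phi)=\frac{d}{dc}\log p(c\phi)\Big|_{c=1}.$$

**LEMMA 2.1.** (a) *If $e(\phi)>1$, then $\phi$ is neither admissible nor $\mu$-admissible.*

(b) *If $r=2$ and $\alpha\le0.28$, then $e(\phi)<1$. This also holds for known variance, that is, with $V\equiv1$.*

PROOF. For (a), use $c\phi$ with probability $1/c$ and intervals of length zero otherwise. Expected widths are unchanged, and $p(c\phi)/c>p(\phi)$ for $c$ slightly larger than 1.

For (b), differentiation of the bivariate $t$ density gives

$$e(\phi)p(\phi)=E\Big[\Big(2-\frac{(\nu+2)\|B\|^2}{\nu+\|B\|^2}\Big)1_K(B)\Big].$$

The factor in parentheses decreases in $\|B\|$, so among sets of probability $1-\alpha$ the right side is largest for a centered disc. Since $P(\|B\|>c)=(1+c^2/\nu)^{-\nu/2}$, its value for the disc is

$$\nu\alpha(1-\alpha^{2/\nu})\le-2\alpha\log\alpha.$$

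For $V\equiv1$ the factor is $2-\|B\|^2$ and the value for the disc is $-2\alpha\log\alpha$. Finally, $\alpha-2\alpha\log\alpha$ increases on $(0,0.28]$ and is less than 1 at $0.28$. □

For the rest of this section $r=2$. Almost every $b\in\partial K$ has a unique outer unit normal $n(b)$. Let $\Lambda$ be the measure on $\partial K$ with density $h(n(b))$ with respect to arc length.

**LEMMA 2.2.** *Let $u$ be continuous on the unit circle, and let*

$$K_t=\{b:n'b\le h(n)(1+tu(n))\ \text{for all unit }n\}.$$

*There is a function $\delta(t)$, tending to $0$ as $t\to0$, such that every bounded Lipschitz function $g$ satisfies*

$$\Big|\int_{K_t}g-\int_Kg-t\int u(n(b))g(b)\,\Lambda(db)\Big|\le|t|\,\delta(t)\,(\|g\|_\infty+\operatorname{Lip}g).$$

*The same holds with $e^{tu}$ in place of $1+tu$.*

PROOF. Let $\rho_t$ be the radial function of $K_t$. Then $|\rho_t-\rho_0|\le C|t|$ for small $t$. For almost every direction $w$, the derivative of $\log\rho_t(w)$ at $t=0$ is $u(n(\rho_0(w)w))$. This is Aleksandrov's variational lemma, in the form of Huang, Lutwak, Yang and Zhang (2016, Lemma 4.3). In polar coordinates $\Lambda$ is $\rho_0(w)^2dw$, and the assertion follows by dominated convergence. □

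Let $\mu^\circ$ be the probability measure on the unit circle obtained from $\|x\|\mu(dx)$ by sending half the mass at $x$ to each of $\pm x/\|x\|$ and normalizing. Define $\bar\mu$ in the same way from $h(x)\mu(dx)$. Thus $d\bar\mu\propto h\,d\mu^\circ$.

**DEFINITION 2.1.** The pair $(K,\mu)$ is *matched* if one of the following holds.

(a) $K$ is a disc and $\mu^\circ$ is uniform on the circle.

(b) $K$ is an equilateral polygon circumscribed about a circle centered at $0$, and $\mu^\circ$ is uniform on the normals to its sides.

**LEMMA 2.3.** (a) *The pair $(K,\mu)$ is matched if and only if, under normalized $\Lambda$, the variables $n(b)$ and $\|b\|$ are independent and $n(b)$ has distribution $\bar\mu$.*

(b) *If the pair is not matched, there exist $q\in(0,1)$ and an even continuous $u$ such that*

$$\int u\,d\bar\mu=0,\qquad E\{V^qD(V)\}>0,\qquad\text{where } D(v)=\int u(n(b))g_v(b)\,\Lambda(db). \tag{2.1}$$

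PROOF. (a) In a circumscribed polygon, the two tangent segments issuing from a vertex are equal. If the polygon is equilateral, the points of contact therefore divide all sides into the same two lengths. Hence all sides have the same $\Lambda$-mass and the same distribution of $\|b\|$. Also $h$ is constant on their normals, so $\bar\mu=\mu^\circ$. This proves necessity for polygons, and the case of the disc is clear.

Conversely, assume independence and $n(b)\sim\bar\mu$. The atoms of $\bar\mu$ are the normals to the line segments in $\partial K$, and any other value of $n(b)$ determines $b$. If $\bar\mu$ is not purely atomic, independence thus forces $\|b\|$ to be constant, and $K$ is a disc.

Otherwise $\partial K$ is, up to a null set, a union of sides, each carrying the same distribution of $\|b\|$. Let $c=\min_{\partial K}\|b\|$. Every side contains a point of norm $c$, and so touches the inscribed circle of radius $c$. The distance from $b$ to the point of contact then has the same distribution on every side. In particular the lengths of the sides are bounded below, so $K$ is a polygon.

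No vertex lies on the inscribed circle, so each side is divided into lengths $0<t_1\le t_2$. The distance to the point of contact has density

$$(1_{(0,t_1)}+1_{(0,t_2)})/(t_1+t_2),$$

which determines $t_1$ and $t_2$. The polygon is therefore equilateral. For both the disc and the polygon, $\bar\mu=\mu^\circ$ is uniform on the normals.

(b) Suppose that $D\equiv0$ for every even continuous $u$ with $\int u\,d\bar\mu=0$. By the Stone–Weierstrass theorem,

$$\int u(n(b))\,j(\|b\|)\,\Lambda(db)=0$$

for all such $u$ and all continuous $j$. For odd $u$ this holds by symmetry. The condition in (a) follows, so the pair is matched.

For an unmatched pair we may thus choose $u$ with $D\not\equiv0$. The Mellin transform $E\{V^qD(V)\}$ is analytic for $\operatorname{Re}q>0$ and is not identically zero. It is therefore nonzero at some $q\in(0,1)$. Replace $u$ by $-u$ if necessary. □

## 3. A general inadmissibility result.

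Write $\langle z\rangle=(1+\|z\|^2)^{1/2}$. The effect of moving the center of a bound is governed by the matrices

$$Q_v=\int_K(I-v^2bb')g_v(b)\,db=\int_{vK}(I-zz')\,\gamma(dz).$$

These are bounded in $v$, and they are positive definite. Indeed, for a unit vector $\xi$,

$$\xi'Q_v\xi=E\{(1-Z^2)(j(Z)-j(1))\},$$

where $Z$ is standard normal and $j(t)$ is the $(r-1)$-dimensional normal measure of the section of $vK$ at $\xi'z=t$. The function $j$ is even and log-concave, hence nonincreasing in $|t|$. It is positive near $0$ and has bounded support, so the expectation is positive.

The matrices $Q_v$ need not be proportional to each other, so the direction of shrinkage must be chosen with some care.

**LEMMA 3.1.** *Let $0<d<r$. There exist a smooth map $F:R^r\to R^r$ and constants $c,C>0$ such that, for all $z$,*

$$\|\nabla^jF(z)\|\le C\langle z\rangle^{1-d-j}\quad(j=0,1,2),\qquad E\operatorname{tr}\{\nabla F(z/V)Q_V\}\ge c\langle z\rangle^{-d}. \tag{3.1}$$

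PROOF. The matrix $\bar Q(a)=E(V^aQ_V)$ is positive definite and smooth in $a\in[0,d]$. Fix a smooth $\chi:R\to[0,d]$ equal to $0$ on $(-\infty,0]$ and to $d$ on $[1,\infty)$. For $\eta>0$ put

$$\psi(t)=\int_{-\infty}^t\chi(\eta s)\,ds,\qquad N(t)=\bar Q(\dot\psi(t))^{-1},$$

and define

$$F(z)=e^{-\psi(t)}N(t)z,\qquad t=\log\|z\|.$$

The map $F$ is linear near $0$ and homogeneous of degree $1-d$ outside a bounded set. This gives the bounds on its derivatives. With $w=z/\|z\|$,

$$\nabla F(z)=e^{-\psi(t)}\{N(t)(I-\dot\psi(t)ww')+\dot N(t)ww'\}.$$

Replacing $z$ by $z/V$ replaces $t$ by $t-\log V$. Both $\ddot\psi$ and $\dot N$ are $O(\eta)$, uniformly in $t$. Moreover $e^{\psi(t)-\psi(t-\log V)}=V^a$ for some $a\in[0,d]$ with $a-\dot\psi(t)=O(\eta|\log V|)$. It follows that

$$e^{\psi(t)}\nabla F(z/V)=V^{\dot\psi(t)}N(t)(I-\dot\psi(t)ww')+O\{\eta(1+\log^2V)(1+V)^d\}.$$

Multiplying by $Q_V$ and taking traces and expectations gives

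$$e^{\psi(t)}E\operatorname{tr}\{\nabla F(z/V)Q_V\}=r-\dot\psi(t)+O(\eta),$$

uniformly in $z\ne0$. For small $\eta$ this is at least $(r-d)/2$. Since $e^{-\psi(t)}\ge\langle z\rangle^{-d}$, (3.1) follows, and it extends to $z=0$ by continuity. □

**THEOREM 3.1.** *Let $\phi$ be any bound, at any confidence level.*

(a) *If $r\ge3$, the intervals (1.1) can be recentered, without changing their lengths, so that the coverage probability exceeds $p(\phi)$ for every $(\beta,\sigma)$.*

(b) *If $r=2$ and $(K,\mu)$ is not matched, there is a nonrandomized procedure which satisfies $\int(U-L)\,d\mu=2S\int h\,d\mu$ for every sample, and whose coverage probability exceeds $p(\phi)$ for every $(\beta,\sigma)$.*

PROOF. We may assume $\phi=h$. In case (a) put $d=q=2$, $u=0$, $D=0$ and $K_t=K$. In case (b) put $d=3/2$, take $u,q,D$ from Lemma 2.3, and take $K_t$ from Lemma 2.2. In both cases

$$1<d<r,\qquad q\le\min(d,\,2d-2). \tag{3.2}$$

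Let $F$ be as in Lemma 3.1. For $\kappa>0$ define

$$\Gamma(\zeta)=E\operatorname{tr}\{\nabla F(\zeta/V)Q_V\}+\kappa E\{\langle\zeta/V\rangle^{-q}D(V)\}.$$

We shall use the inequality

$$\langle\zeta/V\rangle^{-1}\le(1+V)\langle\zeta\rangle^{-1}. \tag{3.3}$$

In case (b), dominated convergence gives

$$\langle\zeta\rangle^qE\{\langle\zeta/V\rangle^{-q}D(V)\}\to E\{V^qD(V)\}>0\quad\text{as }\|\zeta\|\to\infty.$$

So outside some ball, which does not depend on $\kappa$, the second term of $\Gamma$ exceeds a positive multiple of $\langle\zeta\rangle^{-q}$. The first term is positive everywhere by (3.1), and inside the ball it outweighs the second if $\kappa$ is small. We can therefore fix $\kappa$ and $c_1>0$ such that

$$\Gamma(\zeta)\ge c_1\langle\zeta\rangle^{-q}\quad\text{for all }\zeta. \tag{3.4}$$

In case (a), (3.4) is just (3.1).

For small $\lambda>0$ consider the intervals

$$x'\{Y-\lambda^2SF(\lambda Y/S)\}\ \pm\ Sh(x)\{1+T\,u(x/\|x\|)\},\qquad T=\kappa\lambda^3\langle\lambda Y/S\rangle^{-q}. \tag{3.5}$$

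Their widths have the asserted properties, by (2.1) in case (b). It remains to bound their coverage probability.

Put $\zeta=\lambda\theta/\sigma$, condition on $V=v$, and write $z=\zeta/v$. Then $\lambda Y/S=z-\lambda B$, and (3.5) covers whenever $\Psi(B)\in K_T$, where

$$\Psi(b)=b+\lambda^2F(z-\lambda b).$$

For small $\lambda$, the map $\Psi$ is a diffeomorphism which moves points by $O(\lambda^2)$. Only $b$ in a fixed ball need be considered. All error terms below are uniform in $z$, in $v$, and over this ball.

Let $t=\kappa\lambda^3\langle z\rangle^{-q}$. Then $T=t(1+O(\lambda))$. Hence, for a suitable constant $C_1$, coverage occurs whenever $\Psi(B)$ belongs to the symmetric set

$$W=(1-C_1\lambda t)K_t,$$

which does not depend on $B$. By (3.1),

$$\Psi^{-1}(b)=b-\lambda^2F(z)+\lambda^3\nabla F(z)b+O(\lambda^4\langle z\rangle^{-d}),$$

$$\det\nabla\Psi^{-1}(b)=1+\lambda^3\operatorname{tr}\nabla F(z)+O(\lambda^4\langle z\rangle^{-d}).$$

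The function $g_v$ and its first two derivatives are $O((1+v)^{r+2})$. Also $\|F(z)\|^2=O(\langle z\rangle^{-q})$ by (3.2). The conditional density of $\Psi(B)$ is therefore

$$g_v(b)-\lambda^2F(z)'\nabla g_v(b)+\lambda^3g_v(b)\operatorname{tr}\{\nabla F(z)(I-v^2bb')\}+O\{\lambda^4\langle z\rangle^{-q}(1+v)^{r+2}\}.$$

Integrate this over $W$. The second term is odd and contributes nothing. The first contributes $\gamma(vK)+tD(v)+o(t)(1+v)^{r+2}$, by Lemma 2.2 in case (b) and directly in case (a). In the third we may replace $W$ by $K$, since their symmetric difference has volume $O(t)$. The conditional coverage probability is thus at least

$$\gamma(vK)+\lambda^3\Big[\operatorname{tr}\{\nabla F(z)Q_v\}+\kappa\langle z\rangle^{-q}D(v)-\epsilon(\lambda)\langle z\rangle^{-q}(1+v)^{r+2}\Big],$$

where $\epsilon(\lambda)\to0$ as $\lambda\to0$.

Take expectations and apply (3.3) and (3.4). The coverage probability is at least

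$$p(\phi)+\lambda^3\langle\zeta\rangle^{-q}\{c_1-\epsilon(\lambda)E(1+V)^{r+2+q}\}.$$

For small $\lambda$ this exceeds $p(\phi)$ for all $\zeta$ simultaneously. □

## 4. Admissibility in two dimensions.

In the lemmas of this section $r=2$. For a compact convex set $A$, let $A^*=(A-A)/2$, and let $w_A$ be the support function of $A^*$. Thus $w_A(x)$ is half the range of $x'b$ over $b\in A$. We put $w_\emptyset=0$, and write $|A|$ for area.

We use the planar logarithmic Brunn–Minkowski inequality of Böröczky, Lutwak, Yang and Zhang (2012). Let $A_0,A_1$ be convex bodies in the plane, symmetric about $0$, with support functions $h_0,h_1$. For $0\le t\le1$ put

$$A_t=\{b:n'b\le h_0(n)^{1-t}h_1(n)^t\ \text{for all unit }n\}.$$

The inequality states that $|A_t|\ge|A_0|^{1-t}|A_1|^t$.

Part (a) of the next lemma adapts an argument of Saroglou (2016) to a class of densities studied by Cordero-Erausquin and Rotem (2023).

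**LEMMA 4.1.** *Let $G$ be a finite measure on $R^2$ with a positive, bounded, Lipschitz density $g$. Suppose that $g$ is a strictly decreasing function of $\|b\|$ and that $\log g$ is concave in $\log\|b\|$.*

(a) *For $A_t$ as above, $G(A_t)\ge G(A_0)^{1-t}G(A_1)^t$.*

(b) *Suppose also that $e_G=\int g\,d\Lambda/G(K)<1$. For compact convex $A$ define*

$$R(A)=G(K)-G(A)+\int\Big\{\frac{w_A(n(b))}{h(n(b))}-1\Big\}g(b)\,\Lambda(db).$$

*Then $R(A)\ge G(A^*)-G(A)\ge0$, and $R(A)=0$ only for $A=K$. Furthermore, for each $b\notin\partial K$,*

$$\inf\{R(A):1_A(b)\ne1_K(b)\}>0. \tag{4.1}$$

PROOF. (a) The sets $O_s=\{g\ge e^{-s}\}$ are discs whose radius is log-concave in $s$ where it is positive. Applying the planar inequality to $A_0\cap O_{s_0}$ and $A_1\cap O_{s_1}$ gives

$$|A_t\cap O_{(1-t)s_0+ts_1}|\ge|A_0\cap O_{s_0}|^{1-t}\,|A_1\cap O_{s_1}|^t.$$

Since $G(A)=\int e^{-s}|A\cap O_s|\,ds$, the Prékopa–Leindler inequality proves (a).

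(b) For every centered disc $O$, the Brunn–Minkowski inequality gives

$$|A^*\cap O|\ge|(A\cap O)^*|\ge|A\cap O|. \tag{4.2}$$

Hence $G(A^*)\ge G(A)$. Also $R(A)=R(A^*)+G(A^*)-G(A)$, so we examine $R(A^*)$.

If $A^*$ has empty interior, then $R(A^*)\ge(1-e_G)G(K)>0$. Otherwise apply (a) with $A_0=K$ and $A_1=A^*$, and differentiate at $t=0$ using Lemma 2.2. Let $\tilde\Lambda$ be the probability measure proportional to $g\,d\Lambda$, and put $\xi=\int(w_A/h)(n(b))\,d\tilde\Lambda$. With Jensen's inequality we obtain

$$\log\frac{G(A^*)}{G(K)}\le e_G\int\log\frac{w_A}{h}(n(b))\,d\tilde\Lambda\le e_G\log\xi.$$

Consequently

$$R(A^*)\ge G(K)\{1+e_G(\xi-1)-\xi^{e_G}\}\ge0.$$

Suppose $R(A)=0$. Then $\xi=1$, $G(A^*)=G(K)$, and $w_A=h$ at $n(b)$ for almost all $b\in\partial K$. The supporting half-planes at these points have intersection $K$. So $A^*\subset K$, and hence $A^*=K$.

Equality must also hold in (4.2) for every $O$. Taking $O$ large, the equality case of the Brunn–Minkowski inequality shows that $A=K+b_0$ for some $b_0$. Equality for all $O$ shows that $\max_A\|b\|^2=\max_K\|b\|^2$. By the symmetry of $K$, the left side is at least $\max_K\|b\|^2+\|b_0\|^2$. Thus $b_0=0$.

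Finally, let $R(A_j)\to0$. The diameters of the $A_j$ are bounded, because the normals of $K$ span the plane. Since $G(A_j)\ge(1-e_G)G(K)-R(A_j)$, the sets eventually meet a fixed disc. By the Blaschke selection theorem and the continuity of $R$, they converge to $K$ in the Hausdorff metric. For convex sets this implies $1_{A_j}(b)\to1_K(b)$ for $b\notin\partial K$, which proves (4.1). □

We shall integrate the coverage constraint and the width constraints against different priors for $\tau=\sigma^{-2}$. Separate priors for the two risks appear in Kabaila, Giri and Leeb (2010), and truncated priors for $\tau$ in Leeb and Kabaila (2017).

The density of $S$ is $f_\tau(s)=c_\nu\tau^{\nu/2}s^{\nu-1}e^{-\nu\tau s^2/2}$. For $0<a<\nu/2$ put

$$\Pi(d\tau)=\tau^{-1-a}1_{\{\tau\ge1\}}\,d\tau,\qquad m_s(b)=\int f_\tau(s)\,g_{s\sqrt\tau}(b)\,\Pi(d\tau),$$

and let $G_s$ be the measure with density $m_s$.

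**LEMMA 4.2.** *Suppose $e(\phi)<1$. If $a$ is sufficiently small, the following hold.*

(a) *For every $s>0$, $G_s$ satisfies all the hypotheses of Lemma 4.1.*

(b) *For every $b$ there is a positive measure $\Pi_b$ on $[1,\infty)$ such that $m_s(b)=s\int f_\tau(s)\,\Pi_b(d\tau)$ for all $s>0$.*

PROF. With $J(\tau)=\tau^{\nu/2-a}1_{\{\tau\ge1\}}$ we have

$$m_s(b)=\frac{c_\nu}{2\pi}\,s^{\nu+1}\int J(\tau)e^{-\tau\ell}\,d\tau,\qquad \ell=s^2(\nu+\|b\|^2)/2. \tag{4.3}$$

(a) Written as an integral over $\log\tau$, (4.3) has an integrand which is jointly log-concave in $(\log\tau,\log\|b\|)$. By Prékopa's theorem, $\log m_s$ is concave in $\log\|b\|$. The other conditions on the density are clear, and it remains to show $e_{G_s}<1$.

Let $\varepsilon(v)=d\log\gamma(vK)/d\log v$, which lies in $[0,2]$. Lemma 4.1(a), applied to $\gamma$ and to dilates of $K$, shows that $\varepsilon$ is nonincreasing. (This is the planar case of a theorem of Cordero-Erausquin, Fradelizi and Maurey, 2004.) The substitution $v=s\sqrt\tau$ gives

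$$G_s(A)=2s^{2a-1}E\{V^{-2a}\gamma(VA)1_{\{V\ge s\}}\}.$$

By Lemma 2.2 with $u\equiv1$, $e_{G_s}$ is the derivative of $\log G_s(cK)$ at $c=1$. Hence

$$e_{G_s}=\frac{E\{V^{-2a}\gamma(VK)\varepsilon(V)1_{\{V\ge s\}}\}}{E\{V^{-2a}\gamma(VK)1_{\{V\ge s\}}\}}\le\frac{E\{V^{-2a}\gamma(VK)\varepsilon(V)\}}{E\{V^{-2a}\gamma(VK)\}}.$$

The right side does not involve $s$ and tends to $e(\phi)$ as $a\downarrow0$.

(b) The function $J$ is nondecreasing, and integration by parts gives

$$\ell^{1/2}\int J(\tau)e^{-\tau\ell}\,d\tau=\ell^{-1/2}\int e^{-\tau\ell}\,dJ(\tau).$$

The right side is the Laplace transform of the convolution of $dJ$ with $(\pi\tau)^{-1/2}d\tau$, which is a positive measure $\tilde J$ on $[1,\infty)$. By (4.3),

$$m_s(b)=c(b)\,s^\nu\int e^{-\tau\ell}\,\tilde J(d\tau)$$

for some $c(b)>0$. The substitution $\tau'=\tau(\nu+\|b\|^2)/\nu\ge1$ puts this in the required form. □

**THEOREM 4.1.** *Let $r=2$ and $e(\phi)<1$. Suppose that a procedure satisfies (1.2) for all $(\beta,\sigma)$, and that one of the following holds.*

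(i) *The bound $\phi$ is taut, and (1.3) holds for all $(\beta,\sigma)$.*

(ii) *$\phi=h$ a.e. $[\mu]$, the pair $(K,\mu)$ is matched, and (1.4) holds for all $(\beta,\sigma)$.*

*Then the set of values of $\theta$ covered by the procedure is $Y+SK$ almost surely.*

PROOF. As in the arguments of Joshi (1969) and Brown and Fox (1974) for two-dimensional location problems, we first show that a total regret is finite and then that it is zero.

*Step 1: nuisance parameters.* We use only $\sigma\le1$. Average the assumed inequalities over a $N(0,(1-\sigma^2)I)$ distribution for the component of $\beta$ orthogonal to $X$. The corresponding component of $\hat\beta$ is then $N(0,I)$. Collect this component, the direction of the residual vector and the randomization into a variable $\omega$. It is independent of $(Y,S)$ and has a fixed distribution.

Write the set covered as $y+sA$, where $A=A(y,s,\omega)$ is compact and convex, possibly empty. Note that $U(x)-L(x)\ge2s\,w_A(x)$. Below, every integral with respect to $dy$ includes the expectation over $\omega$.

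Fix $a$ as in Lemma 4.2, and let $R_s$ be the function $R$ of Lemma 4.1 for $G=G_s$. For $\rho>1$ put

$$H(y)=e^{-\|y\|^2/(2\rho^2)},\qquad I_\rho=\iint H(y)R_s(A)\,dy\,ds.$$

*Step 2: the width constraints.* Suppose that $W(y,s,\omega)\ge0$ satisfies $E(SW)\le ES$ for all $\theta$ and all $\tau\ge1$. Integrate this inequality over $\theta\sim N(0,(\rho^2-\tau^{-1})I)$. The resulting density of $Y$ is $H/(2\pi\rho^2)$, whatever the value of $\tau$. Integrating next with respect to $\Pi_b$ gives

$$\iint H(y)\,W\,m_s(b)\,dy\,ds\le\iint H(y)\,m_s(b)\,dy\,ds. \tag{4.4}$$

The right side is bounded in $b$, since $\int m_s(b)\,ds=Eg_V(b)/a$.

In case (i), let $\mathcal N$ be the closure of $\{\pm x/\|x\|:x\in X,\ x\ne0\}$. By (1.3) and Fatou's lemma, $W=w_A(n)/h(n)$ is allowed in (4.4) for every $n\in\mathcal N$. Every $b\in\partial K$ satisfies $n'b=h(n)$ for some $n\in\mathcal N$, so $n(b)\in\mathcal N$ wherever the normal is unique. We take $n=n(b)$.

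In case (ii), (1.4) allows $W=\int(w_A/h)\,d\bar\mu$. Since $m_s$ is radial, Lemma 2.3(a) gives

$$W\int m_s\,d\Lambda=\int(w_A/h)(n(b))\,m_s(b)\,\Lambda(db).$$

In either case, integrate (4.4) with respect to $\Lambda(db)$. This shows that the last term of $R_s(A)$ makes a nonpositive contribution to $I_\rho$. Therefore

$$I_\rho\le\iiint H(y)\,(1_K-1_A)(b)\,m_s(b)\,db\,dy\,ds<\infty. \tag{4.5}$$

*Step 3: the coverage constraint.* Integrate (1.2) with respect to $H(\theta)\,d\theta\,\Pi(d\tau)$ and substitute $\theta=y+sb$. We obtain

$$\iiint H(y+sb)\,(1_A-1_K)(b)\,m_s(b)\,db\,dy\,ds\ge0.$$

Write $H(y+z)-H(y)=z'\nabla H(y)+\Delta(y,z)$. Adding the last inequality to (4.5) and using the symmetry of $K$ gives $I_\rho\le T_1+T_2$, where

$$T_1=\iint\nabla H(y)'M\,dy\,ds,\qquad M=\int_A s\,b\,m_s(b)\,db,$$

$$T_2=\iiint\Delta(y,sb)\,(1_A-1_K)(b)\,m_s(b)\,db\,dy\,ds.$$

*Step 4: the total regret is finite.* By (4.2), the function $z\mapsto\gamma(vA-z)$ is at most $\gamma(vA^*)$. Its second derivative in any unit direction is at least $-1$, and its gradient at $0$ is $\int_{vA}z\,\gamma(dz)$. Hence

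$$\Big\|\int_{vA}z\,\gamma(dz)\Big\|^2\le2\{\gamma(vA^*)-\gamma(vA)\}.$$

Now

$$M=\int\tau^{-1/2}f_\tau(s)\Big\{\int_{s\sqrt\tau A}z\,\gamma(dz)\Big\}\Pi(d\tau).$$

The Cauchy–Schwarz inequality and Lemma 4.1(b) therefore give

$$\|M\|^2\le2R_s(A)\int f_\tau(s)\,\Pi(d\tau).$$

The total mass of $\Pi$ is $1/a$. So the contribution to $T_1$ from any Borel set $\mathcal Y$ of values of $y$ is, in absolute value, at most

$$\Big(\frac2a\int_{\mathcal Y}\frac{\|\nabla H\|^2}{H}\,dy\Big)^{1/2}\Big(\int_{\mathcal Y}\!\int H\,R_s(A)\,ds\,dy\Big)^{1/2}. \tag{4.6}$$

Because the dimension is two,

$$\int\frac{\|\nabla H\|^2}{H}\,dy=4\pi,\qquad \int|\Delta(y,z)|\,dy\le C\|z\|^2, \tag{4.7}$$

with $C$ independent of $\rho$. Also

$$\iint s^2\|b\|^2m_s(b)\,db\,ds=2\int\tau^{-1}\,\Pi(d\tau)<\infty. \tag{4.8}$$

It follows that $I_\rho\le C'(I_\rho^{1/2}+1)$, with $C'$ independent of $\rho$. By monotone convergence,

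$$I_\infty=\iint R_s(A)\,dy\,ds<\infty.$$

*Step 5: the total regret is zero.* Let $\rho\to\infty$. On a fixed disc the first factor in (4.6) tends to $0$. Outside a large disc the second factor is uniformly small, since $I_\infty<\infty$. Hence $T_1\to0$.

For almost every $s$ we have $\int R_s(A)\,dy<\infty$. For such $s$ and any $b\notin\partial K$, (4.1) implies

$$\int|1_A(b)-1_K(b)|\,dy<\infty.$$

Since $|\Delta(y,sb)|\le s^2\|b\|^2/\rho^2$, the integral over $y$ in $T_2$ tends to $0$ for almost every $(s,b)$. By (4.7), (4.8) and dominated convergence, $T_2\to0$.

Thus $I_\infty=0$, and Lemma 4.1(b) gives $A=K$ almost everywhere. By absolute continuity this holds almost surely under every $(\beta,\sigma)$. □

We can now state the main result.

**THEOREM 4.2.** *Let $r\ge2$. Suppose that $p(\phi)\ge0.72$, or that $e(\phi)\ne1$.*

(a) *The bound $\phi$ is admissible if and only if $r=2$, $\phi$ is taut and $e(\phi)<1$.*

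(b) *The bound $\phi$ is $\mu$-admissible if and only if $r=2$, $\phi=h$ a.e. $[\mu]$, $(K,\mu)$ is matched and $e(\phi)<1$.*

*When $p(\phi)\ge0.72$, the condition $e(\phi)<1$ may be omitted from both statements.*

PROOF. Necessity follows from Theorem 3.1, Lemma 2.1 and the remarks on tautness in Section 2. For sufficiency, Theorem 4.1 shows that a dominating procedure covers exactly $Y+SK$. Its coverage probability is then $p(\phi)$, and its intervals contain $x'Y\pm Sh(x)$. So none of the inequalities can be strict. The last assertion is Lemma 2.1(b). □

**REMARK 4.1.** We have not decided the boundary case $r=2$, $e(\phi)=1$ for bounds satisfying the other conditions. It occurs only at levels below 0.72. Randomized improvements are used only in Lemma 2.1(a).

**THEOREM 4.3.** *Suppose that $\sigma$ is known and replaces $S$ in (1.1)–(1.4). If $r=2$, every $\mu$-optimal bound with $p(\phi)\ge0.72$ is $\mu$-admissible.*

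PROOF. Take $\sigma=1$. Optimality gives $\phi=h$ a.e. $[\mu]$. It also gives $D(1)=0$ for every even continuous $u$ with $\int u\,d\bar\mu=0$. Otherwise, by Lemma 2.2, one of the bounds $h(1\pm tu)$ would have the same average width and larger coverage probability, and could be scaled down. Hence $n(b)$ has distribution $\bar\mu$ under the normalized measure $g_1\,d\Lambda$.

Now repeat the proof of Theorem 4.1 with $s=\tau=1$, $m_s=g_1$ and $G_s=\gamma$, omitting the integrals over $s$ and $\tau$. Lemma 4.1 applies by Lemma 2.1(b). The identity required in Step 2, case (ii), is the property of $n(b)$ just proved. □

## 5. Examples.

Here $\sigma$ is unknown and $1-\alpha\ge0.72$. The statements of inadmissibility hold at every level. For simple linear regression, we center the regressor $t$ at its design mean and scale it by its root mean square deviation. Up to a constant factor, $x=(1,t)'$.

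(i) *The Working–Hotelling bound.* Let $t$ range over the whole line and let $\phi(x)\propto\|x\|$, so that $K$ is a disc. The measure $\mu^\circ$ is uniform exactly when

$$\mu(dt)\propto(1+t^2)^{-3/2}\,dt.$$

This is the weight of Hoel (1951) and Naiman (1984, Section 4). The bound is $\mu$-admissible for this weight and for no other.

(ii) *Bounds over a finite interval.* If $t$ is confined to a nondegenerate finite interval, $\mu^\circ$ cannot be uniform on the circle. So unless $\mu$ has finite support, no bound is $\mu$-admissible. This applies in particular to the optimal bound for Lebesgue measure.

For the Scheffé-type bound $\phi(x)\propto\|x\|$, the boundary of $K$ contains both arcs and segments. This bound is therefore not $\mu$-admissible for any $\mu$. It is nevertheless admissible, being taut.

(iii) *Trapezoidal bounds.* The bounds of Bowden and Graybill (1966) are linear on a segment with endpoints $x_1,x_2$, and $K$ is a parallelogram. Such a bound is $\mu$-admissible if and only if

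$$\phi(x_1)/\|x_1\|=\phi(x_2)/\|x_2\|$$

and $\mu$ is carried by the endpoints, with masses proportional to $1/\|x_i\|$. In particular, Gafarian's (1964) bound of constant width is $\mu$-admissible for some $\mu$ exactly when the interval is centered at the design mean.

(iv) *Pairwise comparisons.* For all pairwise differences of $m$ means in a one-way layout, $r=m-1$. If $m=3$ and the sample sizes are equal, Tukey's intervals correspond to a regular hexagon. They are $\mu$-admissible for equal weights.

If $m=3$ and the sample sizes $n_i$ are not all equal, no bound is $\mu$-admissible for a $\mu$ which charges all three differences. Indeed, a centrally symmetric, equilateral, circumscribed hexagon is regular. But the three contrasts form a triangle with sides $(1/n_i+1/n_j)^{1/2}$, which is not equilateral.

If $m\ge4$, Theorem 3.1(a) improves every bound by recentering alone.
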